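# Accuracy at a Discount: Sharp Limits on Localising a Flexible Swimmer Against a Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a swimmer with moving parts hold its position in a flow more cheaply than a point particle, if it cannot sense where it is? Welker and Pietzonka found the optimal trade-off between work $W$ and inaccuracy $V$ for a single propelled particle. We determine how far it can be improved by overdamped swimmers that move along a line, have finitely many internal coordinates, and receive no position feedback. Two resources matter: the factor $K$ by which unlocking the internal coordinates raises the diffusivity, and the number $n$ of constant stages in the external protocol. With unrestricted protocols, the cost of every accuracy falls by exactly the factor $K$, and an idealised dimer approaches this limit. With $n$ stages, the least inaccuracy is $1/(1+\min\{KW,\,n(W+\sqrt W)\})$, up to universal constant factors. For fixed $n$ and $K>1$ we also find the exact limit of $VW$ at large $W$. As in the original model, generating the protocol and changing mobilities carry no separate charge.

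---

*Introduction –* A rower holds her place in a river by gripping the water on one stroke and feathering the blades on the return. Some part of her boat has a large drag, while the parts that she moves forward have a small one. A point particle cannot do this, since a single friction coefficient sets both its noise and its cost of propulsion. In this letter, we ask how much a microscopic swimmer gains by separating the two.

Welker and Pietzonka [1] optimised the velocity and diffusivity of a particle that must stay near a target in a uniform flow, without feedback. They obtained a Pareto front $V=\Phi(W)$ and proposed it as a benchmark for artificial swimmers. Related trade-offs are known for specific swimmers with feedback [2]. Dimers that move by modulating their friction are also well studied [3–5], but we know of no bound on how accurately they can localise.

The thermodynamic uncertainty relation [6,7] does not settle this question. Its version for arbitrary initial states [8] requires time-independent driving, and its time-dependent version [9] involves the response to the protocol speed. Indeed, Barato and Seifert [10] showed that externally driven clocks can be precise at arbitrarily low cost. They found numerically a cost–uncertainty product of order $N^{-2}$ for rings with $N$ states and $N$ protocol steps per period. Dissipation of order $1/n$ is familiar from $n$-step processes between prescribed equilibrium states [11,12]. These results concern particular systems or control parameters. They give no lower bound over all machines that track a target with $n$ steps.

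We prove such bounds for overdamped swimmers without position feedback, together with matching constructions. The front of Ref. [1] is exact for all swimmers with $K=1$, however complex. If $K$ and $n$ are both large, any accuracy can be reached at arbitrarily small cost. We determine the exchange rate between cost and these two resources.

*Model –* As in Ref. [1], we set flow speed, protocol time and thermal energy to one. Let $X$ be the swimmer's position in the frame of the fluid, so that its displacement from the target is $x=X-t$. The swimmer also has finitely many real internal coordinates $q$. The state $z=(X,q)$ obeys the Itô equation

$$dz=(\mathsf D F+\nabla\!\cdot\!\mathsf D)\,dt+\sqrt{2\mathsf D}\,dB .\tag{1}$$

The mobility matrix $\mathsf D(q,t)$ and the force $F(q,t)$ do not depend on $X$. This is what we mean by the absence of position feedback. The forces may be nonlinear and non-conservative. We call the swimmer *force-free* if $F_X=0$.

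We assume the following regularity, with constants that may depend on the swimmer. The coefficients are piecewise smooth in time. The matrix $\mathsf D$ is bounded and uniformly positive definite, and all $q$-derivatives of $\mathsf D$ and of the drift are bounded. The initial state has finite second moments, and $q$ has a smooth positive initial density of finite entropy.

Let $\rho(q,t)$ be the density of $q$, and let $\nu=\mathsf D(F-\nabla\ln\rho)$ be the local mean velocity. Write $\bar x$ and $\sigma^2$ for the mean and variance of $x$, and $v=\dot{\bar x}+1=\langle\nu_X\rangle$. The inaccuracy and the dissipation rate are

$$V=\int_0^1(\sigma^2+\bar x^2)\,dt,\qquad P(t)=\langle\nu\cdot\mathsf D^{-1}\nu\rangle .\tag{2}$$

The cost is the total entropy production [13],

$$\int_0^1P\,dt=\Big\langle\int F\circ dz\Big\rangle+\Delta S,\tag{3}$$

where $S$ is the Shannon entropy of $\rho$. It includes any free energy drawn from the initial internal state. Without internal coordinates we recover the model of Ref. [1], whose front is

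$$\Phi(W)=\inf\Big\{\int_0^1\big[2(1-t)D+\bar x^2\big]dt\;:\;\int_0^1\frac{v^2}{D}\,dt\le W\Big\}.\tag{4}$$

The infimum is over $\bar x(0)$ and piecewise continuous $v$ and $D>0$. Piecewise constant protocols suffice, because averaging over short intervals does not increase the jointly convex cost $v^2/D$. At large $W$, $\Phi(W)\simeq 8/(9W)$.

We now define the two resources. With its internal coordinates locked, the swimmer has diffusivity $D_0=1/(\mathsf D^{-1})_{XX}$. With them unlocked, its short-time diffusivity is $D_{XX}\ge D_0$. We say that it has *flexibility* at most $K$ if

$$D_{XX}\le K D_0\quad\text{for all } q,t .\tag{5}$$

A protocol has at most *$n$ stages* if $\mathsf D$ and $F$ are independent of time between switching times $0=t_0\le t_1\le\dots\le t_n=1$. We denote by $V^*_{n,K}(W)$ the infimum of $V$ over swimmers with at most $n$ stages, flexibility at most $K$ and cost at most $W$. The value $n=\infty$ stands for unrestricted protocols.

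For example, let $X$ be the centroid of $N$ beads whose mobility matrix $M$ always has condition number at most $\kappa$. Then $1/D_0=\mathbf 1\cdot M^{-1}\mathbf 1$. Also $D_{XX}\le\mathbf 1\cdot M\mathbf 1/N^2$, since linkages and internal friction can only reduce $D_{XX}$. The Kantorovich inequality [14] states that $(e\cdot Me)(e\cdot M^{-1}e)\le K_\kappa$ for unit vectors $e$, where

$$K_\kappa=\frac{(1+\kappa)^2}{4\kappa}.\tag{6}$$

The flexibility is therefore at most $K_\kappa$, whatever the number of beads.

*Unrestricted Protocols –* We begin with the exact front when switching is unlimited.

**Theorem 1.** *For all $W>0$ and $K\ge1$,*

$$V^*_{\infty,K}(W)=\Phi(KW).\tag{7}$$

*Among force-free swimmers with $K>1$, the front is $\Phi((K-1)W)$.*

For the lower bound, fix $t$ and let $f(z,s)=\langle X(t)\,|\,z(s)=z\rangle$ and $w=\nabla f$. Translation invariance gives $w_X=1$. The Cauchy–Schwarz inequality then gives $1\le(\mathsf D^{-1})_{XX}\,w\cdot\mathsf Dw$. Since $f(z(s),s)$ is a martingale ending at $X(t)$,

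$$\sigma^2(t)\ge2\int_0^t\langle w\cdot\mathsf Dw\rangle\,ds,\qquad w\cdot\mathsf Dw\ge D_0 .\tag{8}$$

Thus no internal mechanism can undo the noise of the locked body. A similar obstruction is known in cooperative robot localisation [15]. Next, $\nu_X^2\le D_{XX}\,\nu\cdot\mathsf D^{-1}\nu$, so

$$v^2\le K\langle D_0\rangle P.\tag{9}$$

Consider the point particle with the same $\bar x(t)$ and with $D(t)=\langle D_0\rangle$. Its inaccuracy is at most $V$ by Eq. (8), and its cost is at most $KW$ by Eq. (9). Hence $V\ge\Phi(KW)$.

For a force-free swimmer, $(\mathsf D^{-1}\nu)_X=0$. With $e_X$ the unit vector along $X$, we then have $\nu_X=\nu\cdot y$ for $y=e_X-D_0\mathsf D^{-1}e_X$. Since $y\cdot\mathsf Dy=D_{XX}-D_0$, Eq. (9) holds with $K-1$ in place of $K$.

Our constructions use coordinates $X=Y+\sum_i\phi_i$ in which the mobility is diagonal. We call $Y$ the *body* and the internal coordinates $\phi_i$ *strokes*. In these coordinates $D_0=D_Y$ and $D_{XX}=D_Y+\sum_iD_i$. Suppose that the mobilities and the force on $Y$ depend only on time, and that the strokes are independent Gaussian processes with affine drifts. If they have means $m_i$ and standard deviations $s_i$, their local mean velocities are $\dot m_i+(\phi_i-m_i)\dot s_i/s_i$. Therefore

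$$P=\frac{\langle\dot Y\rangle^2}{D_Y}+\sum_i\frac{\dot m_i^2+\dot s_i^2}{D_i}.\tag{10}$$

To attain Eq. (7) for $K>1$, take a piecewise constant point-particle protocol $(D,v)$ of cost at most $KW$. Use one stroke, with $D_Y=D$ and $D_\phi=(K-1)D$, and apply the force $v/(KD)$ to both $Y$ and $\phi$. Confine $\phi$ by a harmonic potential of stiffness $\lambda$ centred on its mean, and start it with variance $1/\lambda$. The mean velocity is then $v$, and

$$P=\frac{v^2}{KD},\qquad \sigma^2(t)=2\int_0^tD\,ds+\frac1\lambda .$$

Letting $\lambda\to\infty$ proves Eq. (7). In the force-free case, apply the force $v/((K-1)D)$ to $\phi$ alone. ∎

This swimmer can be built from two beads, if hydrodynamic interactions are neglected. Put the beads on opposite sides of a short conveyor belt with displacement $r$. Give the bead on one side mobility $\kappa\mu(t)$ and the bead on the other side mobility $\mu(t)$. With $\phi=r(\kappa-1)/(\kappa+1)$ and $Y=X-\phi$, the dissipation function is

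$$\frac{(\dot X+\dot r)^2}{\kappa\mu}+\frac{(\dot X-\dot r)^2}{\mu}=\frac{\dot Y^2}{D_Y}+\frac{\dot\phi^2}{(K_\kappa-1)D_Y},\qquad D_Y=\frac{\kappa\mu}{1+\kappa}.$$

The belt can be arbitrarily short, so both beads stay as close to the target as their centroid does. Hence $\Phi(K_\kappa W)$ is the exact front for bead swimmers of contrast $\kappa$, and two beads suffice.

In the example of Ref. [1], reaching $V=0.01$ costs $57.3\,k_BT$. With $\kappa=10$, the optimum is $18.9\,k_BT$, or $28.3\,k_BT$ without a net force. A force-free dimer outperforms the driven particle once $\kappa>3+2\sqrt2$.

*Protocols with Finitely Many Stages –* The construction above suppresses fluctuations of the stroke with a continuously moving potential. It therefore borrows its timing from the controller. We now limit this resource.

Suppose that $s<t$ lie in the same stage, with generator $\mathcal L$. Then $f=e^{(t-s)\mathcal L}X$, and integration by parts gives

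$$\langle\nu\cdot w\rangle_s=\langle\mathcal Lf\rangle_s=\langle\mathcal LX\rangle_t=v(t).$$

Hence $\langle w\cdot\mathsf Dw\rangle_s\ge v(t)^2/P(s)$. For $s$ in earlier stages we use Eqs. (8) and (9). For $t_{k-1}<t<t_k$ this yields

$$\sigma^2(t)\ge\frac2K\int_0^{t_{k-1}}\frac{v(s)^2}{P(s)}\,ds+2v(t)^2\int_{t_{k-1}}^t\frac{ds}{P(s)},\tag{11}$$

with the convention $0/0=0$. The second term is a time-resolved form of the relation in Ref. [8], derived here in the direct manner of Ref. [16]. The first term is the noise that survives a switch. Together they determine the cost of high accuracy.

**Theorem 2.** *Fix an integer $n\ge1$ and $1<K<\infty$. For given switching times, let $\omega(s)=t_k-s+(1-t_k)/K$ on $t_{k-1}<s<t_k$. Then*

$$\lim_{W\to\infty}W\,V^*_{n,K}(W)=C_{n,K}:=2\min_{t_1,\dots,t_{n-1}}\Big(\int_0^1\sqrt{\omega(s)}\,ds\Big)^2 .\tag{12}$$

*This constant satisfies*

$$\frac89\le\frac{C_{n,K}}{1/K+1/n-1/(nK)}\le1 .\tag{13}$$

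The lower bound is proved in Appendix A and the construction is given in Appendix B. The weight $\omega$ is the effective lifetime of an error made at time $s$. The whole error persists until the next switch, and a fraction $1/K$ of its variance persists until the end. The optimal swimmer alternates between two strokes. One propels it, while a fixed potential pulls the other back to its nominal position.

Theorem 2 keeps $n$ and $K$ fixed. Our last result is uniform in all three parameters.

**Theorem 3.** *There are universal constants $0<c<C$ such that, for all integers $n\ge1$, all $K\ge1$ and all $W>0$,*

$$c\le V^*_{n,K}(W)\,\Big[1+\min\big\{KW,\;n(W+\sqrt W)\big\}\Big]\le C .\tag{14}$$

The lower bound is proved in Appendices A and C, and the upper bound in Appendix D. We have not optimised the constants. For $V\le c/2$, the theorem says that the least cost is, up to universal factors,

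$$W\asymp\max\Big\{\frac1{KV},\;\min\Big[\frac1{nV},\frac1{(nV)^2}\Big]\Big\}.\tag{15}$$

Neither resource can replace the other, since the cost tends to zero only if both $K$ and $n$ diverge.

The term $(nV)^{-2}$ is perhaps unexpected. Once the budget falls below $k_BT$, a sufficiently flexible swimmer beats the $1/n$ law of stepwise driving. It rests for most of the time and advances in short bursts, during which it modulates the gear ratio between stroke and position. The displacement per burst is an enclosed area, as in geometric swimming [17], while the fluctuations largely cancel. This strategy uses the time average in $V$, because the variance may be large during a burst. Appendix C shows that no other strategy improves on its scaling.

*Conclusion –* We have determined how far internal structure can improve the trade-off of Ref. [1] for overdamped swimmers without position feedback. With unrestricted protocols, the gain is exactly the flexibility. With finitely many stages, we have found the exact gain at high accuracy and its order of magnitude at every budget.

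The exact front for finite $n$ and finite $W$ remains open. Our constructions are admissible dynamics of the form (1), and we do not claim a realisation in Stokes flow. A physical swimmer also pays to change its drag and has a finite stiffness. Such restrictions leave our lower bounds intact and may raise the attainable cost.

## Appendix A: From variance to inaccuracy

Equation (11) involves the swim velocity, which need not be close to one at every time. We eliminate it by the integration by parts that underlies the van Trees inequality [18].

Write $V_\sigma=\int\sigma^2$, and suppose that $\sqrt{V_\sigma W/2}\ge\int\psi|v|$ for some $\psi\ge0$. Let $\chi$ be Lipschitz, with $0\le\chi\le\psi$ and $\chi(0)=\chi(1)=0$. Since $v=1+\dot{\bar x}$,

$$\int\chi=\int\chi v+\int\dot\chi\,\bar x\le\sqrt{V_\sigma W/2}+\|\dot\chi\|_2\|\bar x\|_2 .$$

The Cauchy–Schwarz inequality then gives

$$V\ge\frac{2(\int\chi)^2}{W+2\int\dot\chi^2}.\tag{A1}$$

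For the point particle of Eq. (4), the hypothesis holds with $\psi=\sqrt{1-t}$, again by Cauchy–Schwarz. The choice $\chi=t(1-t)$ and Theorem 1 give

$$V^*_{n,K}(W)\ge\Phi(KW)\ge\frac1{12+18KW}.\tag{A2}$$

For an $n$-stage swimmer, put $\beta_k=(1-t_k)/K$ and $\Delta_k=t_k-t_{k-1}$. Integrating Eq. (11) over $t$ gives

$$V_\sigma\ge2\int\frac{Q}{P},\qquad Q(s)=\beta_kv(s)^2+\int_s^{t_k}v^2\,dt\quad\text{in stage }k.$$

Two applications of Cauchy–Schwarz yield

$$\sqrt{V_\sigma W/2}\ge\int\sqrt Q\ge\int\frac{\beta_k|v(s)|+\int_s^{t_k}|v|}{\sqrt{\omega(s)}}\,ds=\int\psi|v|,$$

where

$$\psi(t)=\frac{\beta_k}{\sqrt{\omega(t)}}+\int_{t_{k-1}}^t\frac{ds}{\sqrt{\omega(s)}} .$$

This function increases within each stage. It satisfies $\psi\le2\sqrt{\beta_k+\Delta_k}\le2$ and $\int\psi=\int\sqrt\omega\ge\sqrt{C_{n,K}/2}$.

Set $\psi=0$ at $t_0,\dots,t_n$. For $h>0$, define

$$\chi(t)=\inf_s\big[\psi(s)+2|t-s|/h\big].$$

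This function is admissible in Eq. (A1), and $|\dot\chi|\le2/h$. If $t$ is farther than $h$ from all switching times, then $\chi(t)\ge\psi(t-h)$. Hence $\int\chi\ge\int\psi-4nh$. For small $h$ we obtain, uniformly over the switching times,

$$V\ge\frac{2\big(\sqrt{C_{n,K}/2}-4nh\big)^2}{W+8/h^2}.$$

Taking $W\to\infty$ and then $h\to0$ proves the lower bound in Eq. (12).

We can also discard the first term of Eq. (11), which amounts to setting $\beta_k=0$. Then $\psi(t)\ge(t-t_{k-1})/\sqrt{\Delta_k}$, and we may take $\chi=(t-t_{k-1})(t_k-t)\Delta_k^{-3/2}$. Each non-empty stage contributes $\Delta_k^{3/2}/6$ to $\int\chi$ and $1/3$ to $\int\dot\chi^2$. Since $\sum_k\Delta_k^{3/2}\ge n^{-1/2}$,

$$V^*_{n,K}(W)\ge\frac1{12n^2+18nW}.\tag{A3}$$

Equations (A2) and (A3) prove the lower bound of Theorem 3 for $W\ge n$.

To obtain Eq. (13), write $\omega=f_1+f_2$ with $f_1=(1-s)/K$ and $f_2=(1-1/K)(t_k-s)$. Minkowski's inequality gives

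$$\Big(\int\sqrt\omega\Big)^2\ge\Big(\int\sqrt{f_1}\Big)^2+\Big(\int\sqrt{f_2}\Big)^2\ge\frac49\Big[\frac1K+\frac{1-1/K}{n}\Big].$$

For the upper bound, take equal stages and use $(\int\sqrt\omega)^2\le\int\omega$.

## Appendix B: Constructing the optimal swimmer at high accuracy

Fix the switching times and discard any empty stages. Choose $K'\in(1,K)$, put $\delta=K/K'-1$, and fix $\gamma>0$. For each stage, choose a smooth positive function $g_k$ on $\mathbb R$ that is constant outside a compact set. Write $g(t)=g_k(t)$ in stage $k$. Let $\Lambda$ be a large parameter.

The swimmer has position $X=Y+\phi_1+\phi_2$ and an internal clock $\theta$. The clock has unit drift and diffusivity $\Lambda^{-1/2}$. In stage $k$, set $d=g_k(\theta)/\Lambda$. The two strokes exchange the following roles at each switch.

| Coordinate | Diffusivity | Drift |
|---|---|---|
| body $Y$ | $d/K'$ | $1/K'$ |
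| running stroke | $(1-1/K')d$ | $1-1/K'$ |
| held stroke $\phi$ | $\delta d$ | $-\gamma(\phi-c_k)$ |

Here $c_k$ is the mean of the held stroke at the start of the stage. Initially $Y=0$, and $\phi_1,\phi_2,\theta$ are independent centred Gaussians with variances $1/(\gamma\Lambda)$, $1/(\gamma\Lambda)$ and $\Lambda^{-1/2}$. The coefficients are independent of time within each stage, the flexibility is $(1+\delta)K'=K$, and $\langle X\rangle=t$.

The variables $Y,\phi_1,\phi_2$ remain uncorrelated. The variance of the body grows at rate $2\langle d\rangle/K'$, and that of the running stroke at rate $2(1-1/K')\langle d\rangle$. The variance of the held stroke obeys $\partial_ts^2=-2\gamma s^2+2\delta\langle d\rangle$.

As $\Lambda\to\infty$, $\theta(t)\to t$ in probability, so $\Lambda\langle d\rangle\to g(t)$ boundedly. If we then let $\gamma\to\infty$, the rescaled variance $\Lambda s^2$ of the held stroke tends to zero throughout the stage and stays bounded. Each running stroke therefore starts afresh. Consequently

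$$\lim_{\gamma\to\infty}\lim_{\Lambda\to\infty}\Lambda V=2\int_0^1g\,\omega',$$

where $\omega'$ is $\omega$ with $K'$ in place of $K$.

We evaluate the cost from Eq. (3), at fixed $\gamma$ and $\delta$.

- The body and the running stroke both feel the force $1/d$. Together they contribute $\int\langle1/d\rangle=\Lambda\int1/g+o(\Lambda)$.
- The clock contributes $\sqrt\Lambda$.
- The held stroke contributes at the rate $\gamma^2\langle(\phi-c_k)^2/(\delta d)\rangle-\gamma$. This is $O(1)$, because $s^2=O(1/\Lambda)$ and $1/d=O(\Lambda)$.
- The final entropy is at most that of independent Gaussians with the same variances. Each variance changes by a bounded factor, so $\Delta S\le O(1)$.

The cost is thus at most $\Lambda\int1/g+o(\Lambda)$. Choosing $\Lambda$ to fit the budget gives

$$\limsup_{W\to\infty}W\,V^*_{n,K}(W)\le2\int g\,\omega'\int\frac1g .$$

Take $g=(\omega'+\epsilon)^{-1/2}$ on each stage, and let $\epsilon\to0$ and $K'\to K$. Minimising over the switching times completes the proof of Theorem 2. ∎

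## Appendix C: Lower bound for small budgets

Let $R=W+\sqrt W$. We show that every $n$-stage swimmer with cost at most $W\le n$ satisfies

$$V\ge\min\{2^{-18},\;2^{-39}/(nR)\}.\tag{C1}$$

Together with Eq. (A2), this gives the remaining lower bound of Theorem 3. Equation (11) is not sufficient here, because it says nothing about the cost of quick jumps after a switch.

We follow a Fourier mode of the position. In this appendix, time is written as a subscript and $\|\cdot\|$ is the $L^2$ norm over the ensemble. For a wave number $p>0$, define

$$\eta_t=\langle e^{ipX_t}\,|\,q_t\rangle,\qquad\Psi_t=\langle\eta_t\rangle,\qquad A_t=\|\eta_t-\Psi_t\|,\qquad\Gamma_t=1-\|\eta_t\|^2 .$$

Given $q_s$, the future of $q$ and the future increments of $X$ are independent of $X_s$. Hence, for $s<t$,

$$\eta_t=\langle\eta_se^{ip(X_t-X_s)}\,|\,q_t\rangle,\qquad\|\eta_se^{ip(X_t-X_s)}-\eta_t\|^2=\Gamma_t-\Gamma_s .\tag{C2}$$

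In particular, $\Gamma$ is non-decreasing. With $E_t=\langle x(t)^2\rangle$, we also have

$$\Gamma_t+A_t^2=1-|\Psi_t|^2\le p^2E_t,\qquad|\Psi_t-e^{ipt}|\le p\sqrt{E_t}.\tag{C3}$$

The next lemma shows that $\Psi$ moves only at second order within a stage.

**Lemma.** *Let $[a,b]$ lie within one stage, suppose that $|\Psi_a|\ge1/2$, and put $r^2=\int_a^bP+\Gamma_b-\Gamma_a$. Then*

$$A_b\le A_a+3r,\qquad|\Psi_b-\Psi_a|\le3r(A_a+r).$$

*Proof.* Let $c=(a+b)/2$. We compare the two halves of the interval, an idea related to the half-time bound of Shiraishi and Saito [19]. Put

$$U=e^{ip(X_a-X_c)},\qquad\zeta=\eta_cU,\qquad\zeta'=\eta_ce^{ip(X_b-X_c)} .$$

Let $\mu,\mu'$ be the laws of $\zeta,\zeta'$, and let $H^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We first show that $H^2\le\int_a^cP$.

The joint law of $q$ and the increments of $X$ does not depend on $X_a$. For this comparison we may therefore take $X$ uniform on a circle of length $2\pi/p$ and independent of $q$, while keeping $\eta_c$ as the same function of $q_c$. The paths $(z_{c-s})$ and $(z_{c+s})$, for $0\le s\le c-a$, have the same initial law. The first is a diffusion whose drift is the forward drift minus $2\nu$ [20]. The second has the forward drift, since the coefficients are constant in time. By Girsanov's formula, the relative entropy of the first with respect to the second is $\int_a^cP$. This is the standard path representation of entropy production [13]. The variables $\zeta$ and $\zeta'$ are the same function of these two paths. The claim follows from data processing, since $H^2$ is bounded by relative entropy.

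Now let $e_1=\|\zeta-\eta_a\|$ and $e_2=\|\zeta'-\eta_b\|$. Equation (C2) gives $\langle\zeta'\rangle=\Psi_b$ and $e_1^2+e_2^2=\Gamma_b-\Gamma_a$. Thus $e_1^2+e_2^2+H^2\le r^2$. The variables $\zeta,\zeta'$ and $\Psi_a$ lie in the unit disc, so

$$\|\zeta-\Psi_a\|\le A_a+e_1,\qquad\|\zeta'-\Psi_a\|\le A_a+e_1+2H .$$

It follows that

$$A_b\le\|\eta_b-\Psi_a\|\le A_a+e_1+e_2+2H\le A_a+3r .$$

For the second assertion, factor $d\mu'-d\mu$ into the difference and the sum of the square roots. Cauchy–Schwarz gives

$$|\Psi_b-\langle\zeta\rangle|\le H\big(\|\zeta-\Psi_a\|+\|\zeta'-\Psi_a\|\big)\le2H(A_a+e_1+H).$$

Next, let $y=\eta_aU^*-\eta_c$, where the asterisk denotes complex conjugation. It has norm $e_1$ and satisfies $\langle y\,|\,q_c\rangle=0$. Moreover $\Psi_a-\langle\zeta\rangle=\langle yU\rangle$, so

$$\Psi_a^*\,(\Psi_a-\langle\zeta\rangle)=\big\langle y\,(\Psi_a^*U-\eta_c^*)\big\rangle .$$

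Since $|\Psi_a^*U-\eta_c^*|=|\Psi_a-\zeta|$ and $|\Psi_a|\ge1/2$, we obtain $|\Psi_a-\langle\zeta\rangle|\le2e_1(A_a+e_1)$. Adding the two estimates gives

$$|\Psi_b-\Psi_a|\le2A_a(H+e_1)+2(H^2+He_1+e_1^2)\le3r(A_a+r).\qquad∎$$

Consider consecutive intervals, each within one stage, and let $\ell$ be the sum of their values of $r$. Let $A$ be the initial value of $A_t$. Iterating the lemma gives

$$|\Delta\Psi|\le3A\ell+\tfrac92\ell^2,\tag{C4}$$

provided that $|\Psi|\ge1/2$ at the start of each interval.

We now prove Eq. (C1). Assume $V\le2^{-18}$, and choose an integer $j\ge1$ such that $L=1/(2j+2)$ lies in $[64\sqrt V,128\sqrt V]$. By averaging, there is a shift $s_0\in[0,L]$ for which the points $s_l=s_0+lL$, $0\le l\le j$, satisfy

$$\sum_lE_{s_l}\le V/L=2(j+1)V .$$

All these points lie in $[0,1/2]$. At most $(j+1)/8$ of them have $E_{s_l}>(L/16)^2$. Hence at least $j/2$ of the blocks $[s_{l-1},s_l]$ have $E\le(L/16)^2$ at both ends. We call these blocks good.

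Choose $\epsilon=\min\{1/4,\sqrt W\}$ and $p=\epsilon/L$. On a good block, Eq. (C3) gives $A\le\epsilon/16$ and $|\Psi|\ge63/64$ at the start. It also gives

$$|\Delta\Psi|\ge2\sin(\epsilon/2)-\epsilon/8>\epsilon/2 .$$

Cut the block at the switching times, and suppose that $\ell<\sqrt\epsilon/4$. The right-hand side of Eq. (C4) is then below $\epsilon/2\le1/8$. By induction, $|\Psi|\ge1/2$ at every cut, so Eq. (C4) applies and gives a contradiction. Every good block therefore has $\ell\ge\sqrt\epsilon/4$.

The blocks contain at most $n+j$ pieces in total. By monotonicity of $\Gamma$ and Eq. (C3), $\Gamma_{1/2}\le2p^2V\le W$. The sum of $r^2$ over all pieces is thus at most $2W$. Cauchy–Schwarz yields

$$\Big(\frac j2\cdot\frac{\sqrt\epsilon}4\Big)^2\le2(n+j)W,\qquad\text{and hence}\qquad j^2\le2^9(n+j)R .$$

If $j\le n$, then $j^2\le2^{10}nR$. Otherwise $j\le2^{10}R$, and $R\le2n$ gives $j^2\le2^{21}nR$. Finally, $j\ge1/(4L)\ge2^{-9}V^{-1/2}$. This proves Eq. (C1). ∎

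## Appendix D: Constructing swimmers for every budget

The static protocol of Ref. [1] has one stage and attains $V=1/(W+12)$. It proves the upper bound of Theorem 3 if $K\le2$ or if $\min\{KW,nR\}\le32$. In the remaining cases we construct force-free swimmers with

$$V=O\Big(\frac1{KW}+\frac1{nR}\Big),$$

where the implied constant is universal.

We use one elementary fact. Suppose that a mean $m(t)$ relaxes exponentially at rate $1/\Delta$ for a time $\Delta$, and changes by $y$. Then

$$\int\dot m^2\,dt=\frac{y^2}{2\Delta}\coth\frac12\le\frac{2y^2}{\Delta}.\tag{D1}$$

**Large budgets, $W\ge10n$.** Use equal stages and two alternating strokes as in Appendix B, without a clock. Both strokes have diffusivity $d=2/W$, and $D_Y=2d/(K-1)$. The running stroke has drift $1$, and the held stroke relaxes towards its mean at rate $n$. Start both with variance $d/n$ and mean zero, with $Y=0$.

In one stage, running adds $2d/n$ to the variance, and holding multiplies its excess over $d/n$ by $e^{-2}$. Both variances therefore stay in $[d/n,4d/n]$. The term $\dot s^2/d$ in Eq. (10) is at most $n$ for the running stroke and at most $4n$ for the held one. The cost is at most $1/d+5n\le W$. Since $\bar x=0$,

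$$V\le\frac{8d}n+\frac{2d}{K-1}.$$

**Intermediate budgets, $1\le W\le10n$.** Use equal stages and one stroke, with diffusivity $d=2/W$ and $D_Y=d/(K-1)$. Keep the stroke in a harmonic potential with relaxation rate $n$, and start it with its stationary variance $d/n$. Choose the centres of the potential so that $\langle X(k/n)\rangle=k/n$. By Eqs. (10) and (D1), the cost is at most $2/d=W$. Moreover,

$$V\le\frac1{n^2}+\frac dn+\frac d{K-1},\qquad\frac1{n^2}\le\frac{10}{nW}.$$

**Small budgets, $W\le1$.** Here $nR>32$ implies $n\sqrt W>16$. Set

$$j=\big\lfloor(n\sqrt W)^{1/2}\big\rfloor,\qquad m=\lfloor n/j\rfloor .$$

Then $m\ge4$, $j^2\ge n\sqrt W/4$ and $m^2\ge n/(4\sqrt W)$. Use $j$ cycles of duration $1/j$, each with $m$ stages. The first $m-1$ stages of a cycle have a short duration $h$, and the last stage fills the rest of the cycle.

There is one internal coordinate $q$. In stage $k$, of duration $\Delta_k$, let

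$$dq=-\frac{q-c_k}{\Delta_k}\,dt+\sqrt{\frac2{\Delta_k}}\,dB_1,\qquad dX=G_k\,dq+\sqrt{\frac{2a^2}{(K-1)\Delta_k}}\,dB_0 .$$

The gear ratio is $G_k=a\sin(2\pi k/m)$. Since $|G_k|\le a$, the flexibility is at most $K$. Start with $X=0$ and with $q$ Gaussian of mean $-b$ and variance one. The variance then remains one. Choose $c_k$ so that the mean of $q$ at the end of stage $k$ is $-b\cos(2\pi k/m)$.

Equation (10) applies in each stage, with body coordinate $X-G_kq$. By Eq. (D1), the total cost is at most $8\pi^2b^2j/m$, and we choose $b$ to make this equal to $W$. The mean displacement per cycle is $ab\,(m/2)\sin(2\pi/m)\ge2ab$, and we choose $a$ to make it equal to $1/j$. These choices give

$$a^2\le\frac{2\pi^2}{jmW}.$$

During the long stages, $G_k=0$ and $|\bar x|\le1/j$. Let $\tilde q_k$ be the fluctuation of $q$ at the end of stage $k$. Summation by parts shows that, during a long stage, the fluctuation of $X$ inherited from $q$ is

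$$-\sum_k(G_{k+1}-G_k)\,\tilde q_k ,$$

with at most $jm$ terms. The covariance matrix $e^{-|k-l|}$ of the $\tilde q_k$ has norm at most $\coth(1/2)<3$. The variance of this sum is therefore at most $3jm(2\pi a/m)^2$. The independent noise $B_0$ adds at most $2a^2jm/(K-1)$.

During the short stages, the second moment of $x$ is bounded independently of $h$. Their contribution to $V$ thus vanishes as $h\to0$, leaving

$$V^*_{n,K}(W)\le\frac1{j^2}+\frac{24\pi^4}{m^2W}+\frac{4\pi^2}{(K-1)W}=O\Big(\frac1{n\sqrt W}+\frac1{KW}\Big).$$

Since $R\le2W$ for $W\ge1$ and $R\le2\sqrt W$ for $W\le1$, the three constructions complete the proof of Theorem 3. ∎
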